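# Scale drift through the edge of stability in undercomplete linear autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minibatch noise pushes an undercomplete linear autoencoder along its manifold of PCA solutions towards large decoder weights. For learning rate $\eta$ and batch size $B$, Pashakhanloo and Zavatone-Veth derived a growth law for the decoder scales over $O(B/\eta^2)$ steps, and predicted that all scales later stop at a common value. We prove a law valid for $O(B/\eta^4)$ steps, long enough for every scale to reach the edge of stability and stay there. For Gaussian data, each scale follows the known growth law capped at $2/(\eta\lambda_1)$, where $\lambda_1$ is the largest data variance. The relative error is $O(B^{-1/2})+o(1)$ as $\eta\to0$, with no relation required between $B$ and $\eta$. The initial scale matrix need not commute with the data covariance, because the drift aligns them. The same ceiling is reached for general non-degenerate data. As consequences, we obtain the limiting Hessian spectrum along the trajectory, and show that a mode's contribution to the time-averaged excess loss doubles when it saturates.

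**Keywords:** stochastic gradient descent, parameter symmetries, edge of stability

## 1. Introduction

How far does SGD travel along a symmetry direction, and what stops it? Limit theorems for SGD near a manifold of minimizers describe a compact piece of the manifold, where the step size is negligible compared with the inverse curvature (Katzenberger, 1991; Li et al., 2022). In this regime, Pashakhanloo and Zavatone-Veth (2026), henceforth PZ, solved the scale dynamics of undercomplete linear autoencoders. Their solution grows without bound, so it leaves the regime in which it was derived. From a linear stability argument and simulations, they predicted that all scales finally settle at one value, set by the edge of stability (Cohen et al., 2021). Here we prove this prediction for large batches and determine the path that leads to it.

## 2. Minibatch noise drives the decoder scale upwards

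Let $W\in\mathbb R^{d\times k}$ be the decoder and $U\in\mathbb R^{k\times d}$ the encoder, with $k<d$ and loss $L=\frac12\mathbb E|WUx-x|^2$. At each step, SGD draws $B$ fresh independent samples with second-moment matrix $\hat\Sigma_t$, and sets

$$W_{t+1}=W_t-\eta R_t\hat\Sigma_tU_t^\top,\qquad U_{t+1}=U_t-\eta W_t^\top R_t\hat\Sigma_t,\qquad R_t=W_tU_t-I. \tag{1}$$

We assume throughout that:

- $x$ has moments of all orders;
- $\Sigma=\mathbb E[xx^\top]=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, in decreasing order, with $\lambda_k>\lambda_{k+1}$;
- no nonzero quadratic form in $x$ is almost surely constant.

The last condition is the only one not imposed by PZ, and it holds whenever $x$ has a density. We call the data *sign-symmetric* if flipping the sign of any coordinate preserves its law, as for centered Gaussians.

Write $P=(I_k\ \ 0)$ and $P_\perp=(0\ \ I_{d-k})$. The minimum $L_\star$ of the loss is attained on $\mathcal M=\{(P^\top A,A^{-1}P):A\in\mathrm{GL}(k)\}$ (Baldi and Hornik, 1989). We start at an arbitrary point of $\mathcal M$, given by $A_0$, and put $M_0=A_0A_0^\top$. The drift is governed by the positive-definite matrices

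$$C_j=\mathbb E[x_j^2(Px)(Px)^\top]\quad(j>k),\qquad C=\sum_{j>k}C_j .$$

Let $c_-$ and $c_+$ be the extreme eigenvalues of $C$, and let $c_i=C_{ii}$. For sign-symmetric data every $C_j$ is diagonal. For Gaussian data, $c_i=\lambda_i\sum_{j>k}\lambda_j$.

Define $\mathsf s=\mathsf s(\tau;s_0,c)$ by

$$\tfrac12\mathsf s^2+\log\mathsf s=\tfrac12s_0^2+\log s_0+c\tau. \tag{2}$$

This is the Lambert-$W$ law of PZ. They derive it as $\eta\to0$ with the slow time $\tau=t\eta^2/B$ bounded, for an initial scale matrix that commutes with $C$.

## 3. Effective scale dynamics across the edge of stability

We cap (2) at $s_\star=2/(\eta\lambda_1)$, and define individual scales and two envelopes:

$$\begin{aligned}
s_i(\tau)&=\min\{\mathsf s(\tau;(M_0)_{ii},c_i),\,s_\star\},\\
s_-(\tau)&=\min\{\mathsf s(\tau;\lambda_{\min}(M_0),c_-),\,s_\star\},\\
s_+(\tau)&=\min\{\mathsf s(\tau;\lambda_{\max}(M_0),c_+),\,s_\star\}.
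\end{aligned}$$

Then $s_-\le s_i\le s_+$, and $s_+/s_-$ is bounded uniformly in $\tau$ and $\eta$.

**Theorem 1.** *Fix the data law, $A_0$, $\Theta>0$ and $p\in(0,1)$. There is a constant $\Gamma$ such that, for every $\delta>0$, there are $\eta_0>0$ and $\tau_1<\infty$ with the following property. Let $\eta\le\eta_0$, $B\ge\Gamma$ and $\epsilon=\delta+\Gamma B^{-1/2}$. With probability at least $1-p$, the following hold simultaneously for all $t\le\Theta B/\eta^4$, where $\tau=t\eta^2/B$.*

*(a) The scales lie between the envelopes:*
$$(1-\epsilon)s_-(\tau)I\preceq W_t^\top W_t\preceq(1+\epsilon)s_+(\tau)I .$$

*(b) If the data are sign-symmetric and $\tau\ge\tau_1$, then*
$$\big\|W_tW_t^\top-P^\top\operatorname{diag}(s_1(\tau),\dots,s_k(\tau))P\big\|\le\epsilon\,s_-(\tau).$$
*If $M_0$ is diagonal, one may take $\tau_1=0$.*

*If $\Theta$ is below a positive constant depending only on the data and $A_0$, the conclusions hold for every $B\ge1$ with $\epsilon=\delta$.*

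For sign-symmetric data and diagonal $M_0$, the last sentence contains the law of PZ and lengthens its horizon by a factor of order $\eta^{-2}$. The main content is that $\Theta$ may be arbitrarily large. By (a), all $k$ scales are asymptotic to $s_\star$ once $t\eta^4/B>2/(\lambda_1^2c_-)$, whatever the data and the starting point. This proves the predicted common ceiling $\kappa/(\eta\lambda_1)$, with $\kappa=2$, in the large-batch limit. By (b), a scale that has not yet saturated keeps its original growth law while others sit at the edge.

A scalar sketch explains the proof. Take $\lambda_1=2$, write $\sigma=\eta s$, and let $y$ be the normalized error of the encoder relative to the pseudoinverse of the decoder. Ignoring noise, $\Delta\sigma\approx-4\eta^2\sigma y^2$ and $\Delta(y^2)\approx4\sigma(\sigma-1)y^2$. For any reference value $\bar\sigma\le1$,

$$\Delta\left[\tfrac14(\sigma-\bar\sigma)^2+\tfrac12\eta^2y^2\right]\approx-2\eta^2\sigma(1-\bar\sigma)y^2\le0 .$$

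This cancellation survives for matrices (App. C). It needs no gap between unstable modes, and it tolerates encoder errors of order $\epsilon/\eta$, so the iterates need not stay near $\mathcal M$. We combine it with two further facts. The drift never increases the distance to a diagonal solution (App. B), and minibatch noise excites every mode that exceeds the ceiling (App. D).

## 4. Sharpness and excess loss at the edge

On the timescale $\theta=t\eta^4/B$, the law simplifies to

$$\sigma_i(\theta)=\min\left\{\sqrt{2c_i\theta},\ \frac2{\lambda_1}\right\},$$

which saturates at $\theta_i=2/(\lambda_1^2c_i)$.

**Corollary 2.** *Let the data be sign-symmetric, and let $\eta\to0$ and $B\to\infty$ at arbitrary rates. The following limits hold in probability.*

*(a) Uniformly for $\theta\le\Theta$, we have $\eta W_tW_t^\top\to P^\top\operatorname{diag}(\sigma_i(\theta))P$. The spectrum of $\eta\nabla^2L(W_t,U_t)$ converges to the $kd$ numbers $\lambda_j\sigma_i(\theta)$, together with $kd$ zeros.*

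*(b) For $0<\theta'<\theta''$,*
$$\eta^2\sum_{\theta'\le t\eta^4/B<\theta''}\big(L(W_t,U_t)-L_\star\big)\longrightarrow\frac14\int_{\theta'}^{\theta''}\sum_{i=1}^k\frac{c_i}{\sigma_i(\theta)}\big(1+\mathbf 1_{\theta>\theta_i}\big)\,d\theta .$$

When $\lambda_1$ is simple, one Hessian eigenvalue therefore arrives at $2/\eta$ at each of the $k$ times $\theta_i$, and remains there. A growing mode adds $\eta^2c_i/(4B\sigma_i)$ to the time-averaged loss, and a saturated mode adds twice that amount.

## 5. Discussion

We have followed scale drift from an arbitrary PCA solution until after the last mode saturates. The restoring force is the catapult or self-stabilization mechanism of Lewkowycz et al. (2020) and Damian et al. (2023). The capped law is a noise-driven counterpart of the central flow of Cohen et al. (2025). For gradient descent, Berthier (2026) gives a perturbative derivation of that flow, and Triggiano (2026) uses an energy method to prove convergence for structured losses with one unstable direction. For SGD, Liao et al. (2026) study the lowering of the equilibrium sharpness, and Gess and Heydecker (2026) analyze individual spikes. Our setting differs in that noise itself causes the sharpening, the scale grows by a factor of order $1/\eta$, and $k$ eigenvalues meet at the threshold.

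Our energy adapts the self-stabilization energies of these works to a moving target, in the manner of a modulated energy (Brenier, 2000). The corrected coordinates are perturbed test functions (Kushner and Yin, 2003).

Several questions remain. We give no rate in $\eta$, do not claim that $B^{-1/2}$ is optimal, and do not describe the edge at small batch size. Without sign symmetry, we determine the envelopes and the endpoint, but not the individual trajectories.

## Appendix A. Conventions and dynamics at bounded scale

Rescaling the data is equivalent to rescaling $\eta$, so we take $\lambda_1=2$ and $s_\star=1/\eta$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $\mathbb E_t$ be expectation given the past, and $\|X\|_n=(\mathbb E_t|X|^n)^{1/n}$. Bounds on $\|\cdot\|_n$ hold for each fixed $n$. Put $h=\eta^2/B$ and $\xi=\hat\Sigma_t-\Sigma$, so that $\|\xi\|_n\lesssim B^{-1/2}$.

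Implied constants, and a constant $\mu>0$ that may change between lines, depend only on the data, $A_0$ and $n$. In sums over time they may also depend on the horizon parameter ($\Theta$, or the slow-time interval in this appendix). They never depend on $\eta$ or $B$.

We first need the bounded-scale result of PZ uniformly in $B$. We use the limit-map method of Katzenberger (1991) and Li et al. (2022).

**Proposition 3.** *There is a curve $A(\tau)$, $\tau\ge0$, with $A(0)=A_0$, such that on every bounded slow-time interval*
$$\max_t\big|(W_t,U_t)-(P^\top A(th),A(th)^{-1}P)\big|\to0$$
*in probability as $\eta\to0$, uniformly in $B\ge1$. The eigenvalues of $A^\top A$ lie between the uncapped versions of $s_-$ and $s_+$. For sign-symmetric data and diagonal $M_0$, the matrix $AA^\top$ is diagonal, with the uncapped $s_i$ as entries.*

*Proof.* On $\mathcal M$, the Hessian is positive definite in the normal directions (PZ, App. B). Hence the map $\Phi$ sending a point to its gradient-flow limit is smooth near $\mathcal M$ (Falconer, 1983). It satisfies $\partial\Phi\,\nabla L=0$, and on $\mathcal M$ its derivative is the orthogonal projection onto the tangent space (Li et al., 2022, §4.2).

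Let $\zeta$ be the minibatch gradient minus $\nabla L$. Each minibatch loss is constant on $\mathcal M$, so $\partial\Phi\,\zeta=0$ there. Consequently $\mathcal V=\frac B2\mathbb E\,\partial^2\Phi[\zeta,\zeta]$ is a tangent vector field on $\mathcal M$, independent of $B$. Let $A(\tau)$ describe its trajectory.

Gradient flow conserves $Q=W^\top W-UU^\top$, so $Q\circ\Phi=Q$. Differentiate this twice along $\zeta$. On $\mathcal M$ we have $\zeta_U=0$ and $\zeta_W=-P_\perp^\top P_\perp\hat\Sigma P^\top A^{-\top}$, which gives

$$\frac d{d\tau}\left[A^\top A-(A^\top A)^{-1}\right]=A^{-1}CA^{-\top}. \tag{A.1}$$

Each ordered eigenvalue $s$ of $A^\top A$ thus satisfies $c_-\le\frac d{d\tau}(\frac12s^2+\log s)\le c_+$ almost everywhere. This gives the envelopes and global existence.

SGD commutes with $(W,U)\mapsto(WO,O^\top U)$ for orthogonal $O$, so we may take $A_0=M_0^{1/2}$. For sign-symmetric data, $\mathcal V$ is equivariant under $A\mapsto EAE$ for every diagonal sign matrix $E$. It therefore preserves diagonal matrices, on which (A.1) integrates to (2).

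For convergence, write $\chi=(W,U)$ and $\ell=L-L_\star$. Stop on leaving a small compact neighborhood of the trajectory, and cut $\Phi$ off outside a larger one. Before stopping, $\ell\asymp|\nabla L|^2\asymp\operatorname{dist}(\chi,\mathcal M)^2$ and $\|\Delta\chi\|_n^2\lesssim\eta^2\ell+h$. Taylor expansion gives

$$\mathbb E_t\Delta\ell\le-\mu\eta\ell+O(h),\qquad \mathbb E_t\Delta(\ell^2)\le-\mu\eta\ell^2+O(h\ell+h^2)\le O(h^2/\eta).$$

Over $O(1/h)$ steps, it follows that $\mathbb E\sum\ell\lesssim1/\eta$ and $\max\ell\to0$ in probability. Also $\mathbb E\sum|\Delta\chi|^4\lesssim\eta^2$, so all steps are small with high probability. Finally,

$$\mathbb E_t\Delta\Phi=h\mathcal V(\Phi)+O(\eta^2\ell+h\sqrt\ell+\eta h),\qquad \|\Delta\Phi\|_2^2\lesssim\eta^2\ell+\eta h .$$

The summed errors and conditional variances have expectation $O(\sqrt\eta)$. Doob's and Grönwall's inequalities give convergence of the stopped process, and hence show that the probability of stopping vanishes. ∎

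## Appendix B. The drift aligns the decoder with the data

For $j>k$, let $D_j=\operatorname{diag}(\lambda_1,\dots,\lambda_k)-\lambda_jI\succ0$. For $m\succ0$, define on symmetric $k\times k$ matrices

$$\mathcal L_{j,m}(X)=D_jXm+mXD_j .$$

This operator is self-adjoint and positive definite. The drift at large scale will be

$$\mathcal F(m)=\sum_{j>k}\mathcal L_{j,I}\mathcal L_{j,m}^{-1}(C_j).$$

**Lemma 4.** *(i) If a symmetric $H$ commutes with $m$, then $\langle H,\mathcal F(m)\rangle=\operatorname{tr}(Hm^{-1}C)$.*

*(ii) If every $C_j$ is diagonal, then for all $m\succ0$ and all diagonal $\pi\succ0$,*
$$\langle m-\pi,\ \mathcal F(m)-C\pi^{-1}\rangle\le0 .$$

*Proof.* Part (i) follows from $\mathcal L_{j,I}(H)=\mathcal L_{j,m}(Hm^{-1})$ and self-adjointness.

For (ii), fix $j$ and put $D=D_j$ and $Y=D^{-1/2}mD^{-1/2}$. The integral formula for a Lyapunov equation gives

$$X:=\mathcal L_{j,m}^{-1}(C_j)=\int_0^\infty J(t)C_jJ(t)\,dt,\qquad J(t)=D^{-1/2}Y^{-1}\exp(-tY^{-1})D^{-1/2}.$$

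Fix $i$. Let $\vartheta_l$ be the eigenvalues of $Y$, and let $p_l$ be the squared $i$-th coordinates of its orthonormal eigenvectors. Then $\sum p_l=1$ and $\sum p_l\vartheta_l=m_{ii}/D_{ii}$. Since $C_j$ is diagonal, Jensen's inequality gives

$$X_{ii}\ge(C_j)_{ii}\int_0^\infty J_{ii}(t)^2dt=\frac{(C_j)_{ii}}{D_{ii}^2}\sum_{l,l'}\frac{p_lp_{l'}}{\vartheta_l+\vartheta_{l'}}\ge\frac{(C_j)_{ii}}{2D_{ii}m_{ii}} .$$

Multiplying by $2D_{ii}$ and summing over $j$ yields $\mathcal F(m)_{ii}\ge c_i/m_{ii}$. By (i), $\langle m,\mathcal F(m)\rangle=\operatorname{tr}C$. The expression in (ii) is therefore at most $\sum_ic_i(2-\pi_{ii}/m_{ii}-m_{ii}/\pi_{ii})\le0$. ∎

## Appendix C. An energy inequality at large scale

### C.1. Reference scales and corrected coordinates

Fix a large $\tau_0$, on which no implied constant below depends. Put $t_0=\lceil\tau_0/h\rceil$ and $T=\lfloor\Theta B/\eta^4\rfloor$. For $\bullet\in\{-,+,1,\dots,k\}$ and $t\ge t_0$, let

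$$\bar s_\bullet(t)=\min\left\{\sqrt{s_\bullet(t_0h)^2+2c_\bullet h(t-t_0)},\ 1/\eta\right\}.$$

Our unit of scale is $\rho=\rho_t=\bar s_+(t)$. For small $\eta$, we can make $\rho_{t_0}$ as large as we like by increasing $\tau_0$. From (2) and $2\log v\le v^2$,

$$\bar s_\bullet(t)/s_\bullet(th)=1+O(\rho_{t_0}^{-2}). \tag{C.1}$$

Also $\bar s_-\ge\kappa_0\rho$ for a constant $\kappa_0>0$. Set

$$\alpha=\eta\rho\le1,\qquad\beta=\eta/\rho,\qquad\gamma=\beta/\alpha=\rho^{-2},\qquad\omega=\rho^{-1/8}.$$

Rescale the weights as $w=W/\sqrt\rho$ and $u=\sqrt\rho\,U$, and define

$$S=w^\top w,\qquad w^+=S^{-1}w^\top,\qquad\Pi=I-ww^+,\qquad y=u-w^+,\qquad e=|y| .$$

The derivative of $w\mapsto w^+$ and its adjoint are

$$\mathcal TH=-w^+Hw^++S^{-1}H^\top\Pi,\qquad\mathcal T^*X=-w^{+\top}Xw^{+\top}+\Pi X^\top S^{-1}.$$

We make two corrections. The first removes the part of the decoder's motion that is linear in $y$:

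$$\tilde w=w+\gamma\mathcal J_wy,\qquad\mathcal J_w=(I+\gamma\mathcal T^*\mathcal T)^{-1}\mathcal T^* .$$

Let $a=P\tilde w$, $b=P_\perp\tilde w$, $m=aa^\top$ and $z=|b|$. Write $b_j^\top$, $j>k$, for the rows of $b$, and put $z_j=a^{-\top}b_j$. The second correction averages over the tilt $b$:

$$K=m+\sum_{j>k}\mathcal A_{j,a}(b_jb_j^\top),\qquad\mathcal A_{j,a}(X)=\mathcal L_{j,I}\mathcal L_{j,m}^{-1}(aXa^\top).$$

The target set is $\mathcal C_t=\{X:\bar s_-(t)I\preceq X\preceq\bar s_+(t)I\}$, and the energy is

$$V_t=\tfrac14\operatorname{dist}(K,\mathcal C_t/\rho)^2+\tfrac\gamma2e^2+\rho^{1/2}z^4. \tag{C.2}$$

For sign-symmetric data, define $V_t^\circ\ge V_t$ in the same way, using the one-point target $\{\operatorname{diag}(\bar s_i(t))\}\subset\mathcal C_t$. We also use $G=|a|^2+2|b|^2$.

At fixed $(W,U)$, neither $\sqrt\rho\,\tilde w$ nor $\rho K$ depends on $\rho$. So, for a fixed target, the three terms of (C.2) scale as $\rho^{-2}$, $\rho^{-1}$ and $\rho^{-3/2}$, and $G$ scales as $\rho^{-1}$.

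### C.2. Localization

Let $\mathcal N=\{w:P_\perp w=0,\ \kappa_0I\preceq w^\top w\preceq I\}$. Choose $\varepsilon_0>0$ so that $Pw$ is invertible within distance $5\varepsilon_0$ of $\mathcal N$. Multiply the maps $w^+$, $\mathcal J_w$ and $\mathcal A_{j,a}$ by smooth cutoffs that equal one within distance $4\varepsilon_0$ of $\mathcal N$ (of $P\mathcal N$, for the last map). They then have globally bounded derivatives, uniformly in $\gamma\le1$. This allows Taylor expansion even for unbounded data.

Fix a small $\bar V\in(0,\frac12)$. Call $t$ *good* if $V_t\le\bar V$ and $\operatorname{dist}(w,\mathcal N)\le\varepsilon_0$. At a good time, $|\tilde w-w|\lesssim\gamma e\le1/\rho$, no cutoff is active, and

$$e\le\rho,\qquad z\le\omega,\qquad\beta e\le\eta\le1/\rho,\qquad\beta e^2\le2\alpha V_t\le\alpha. \tag{C.3}$$

Moreover, $K-m$ and $S-a^\top a$ are $O(\omega)$, and $\operatorname{dist}(w,\mathcal N)\lesssim\sqrt{\bar V}+\omega$.

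A prime denotes the value after one step with $\rho=\rho_t$ held fixed, and $\Delta$ denotes the corresponding increment. In $V'$ and $V^{\circ\prime}$ we use the target at time $t+1$, divided by $\rho_t$, and we add the penalty $\mathbf 1\{|\Delta w|>\varepsilon_0\}$.

Take $\bar V$, $1/\rho_{t_0}$ and $\eta$ small. If $t$ is good and $V'\le\bar V$, then $|\Delta w|\le\varepsilon_0$ and $|\tilde w'-w'|\lesssim1/\rho$. Since $\rho_{t+1}/\rho_t=1+O(\eta^2)$, no cutoff is active after the step in either unit of scale. The distance bound above then shows that $t+1$ is good, and scaling gives

$$V_{t+1}\le\frac{\rho_t}{\rho_{t+1}}V',\qquad V^\circ_{t+1}\le\frac{\rho_t}{\rho_{t+1}}V^{\circ\prime},\qquad G_{t+1}=\frac{\rho_t}{\rho_{t+1}}G'. \tag{C.4}$$

We condition on the past up to a good time $t_0$. Let $T_*$ be the first time $t+1$ at which $V'>\bar V$. At $T_*$, assign every quantity its primed value. We write $\sum^*$ for a sum restricted to $t_0\le t<\min(T,T_*)$.

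### C.3. One-step estimates

Define

$$q=\beta(e^2+z^2)+\frac{\beta^2}B,\qquad r=V_t\,\beta e^2+\omega q,\qquad N=ay\Sigma y^\top a^\top\succeq0 .$$

At a good time, $r\lesssim q\lesssim1$, $\operatorname{tr}N\asymp e^2$ and $\sum_jz_j^\top D_jz_j\asymp z^2$.

**Lemma 5.** *At a good time, $\|\Delta K\|_2^2+\|\Delta G\|_2^2\lesssim r$, and*

$$\mathbb E_t\Delta K=-2\beta N+\tfrac{\beta^2}B\mathcal F(K)+O(r), \tag{C.5}$$

$$\tfrac\gamma2\mathbb E_t\Delta(e^2)\le\beta\langle\alpha K-I,N\rangle+O\big(r+\tfrac\alpha B\beta e^2\big), \tag{C.6}$$

$$\rho^{1/2}\,\mathbb E_t\Delta(z^4)\le O(r), \tag{C.7}$$

$$\mathbb E_t\Delta G=-2\beta\Big(\operatorname{tr}N+\sum_jz_j^\top D_jz_j\Big)+\tfrac{2\beta^2}B\operatorname{tr}(K^{-1}C)+O(r). \tag{C.8}$$

*Proof.* **The update.** Since $R=wy-\Pi$ and $w^\top\Pi=0$, equation (1) becomes $\Delta u=-g$ with $g=\alpha Sy\hat\Sigma$, and

$$\Delta w=-\beta(wy-\Pi)\hat\Sigma u^\top=\gamma\mathcal T^*g+H_1+H_2, \tag{C.9}$$

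where $H_1=-\beta wy\hat\Sigma y^\top$ and $H_2=\beta\Pi\hat\Sigma w^{+\top}$. The matrix $\Pi\Sigma w^{+\top}$ vanishes when $P_\perp w=0$, and $|P_\perp w|\lesssim z+\gamma e$. Hence

$$|\mathbb E_t\Delta w|\lesssim\beta(z+e+e^2),\quad|\Delta w-\mathbb E_t\Delta w|\lesssim\beta(1+e)^2|\xi|,\quad\|\Delta w\|_n^2\lesssim q. \tag{C.10}$$

We also have $y'=y-g+O(|\Delta w|)$ and, more precisely,

$$y'=y-g-\mathcal T\Delta w+O(|\Delta w|^2). \tag{C.11}$$

**Remainders.** Call a random matrix $X$ *small* if $|\mathbb E_tX|+\|X\|_n^2\lesssim q/\rho$. We claim that, for any bounded bilinear map $\mathcal B$ determined by the past,

$$\gamma\mathcal B(\Delta w,y-g)+\gamma\,O\big(|\Delta w|^2(1+|y-g|)\big)\quad\text{is small.} \tag{C.12}$$

Indeed, $\|y-g\|_n\lesssim e$ and $\gamma(1+e)\lesssim1/\rho$. So the two terms have $\|\cdot\|_n$ norms $O(\sqrt q/\rho)$ and $O(q/\rho)$. In the mean of the first term, the product of the means contributes $O(\gamma\beta(z+e+e^2)e)=O(q/\rho)$. The covariance contributes $O(\beta^2(e+e^3)/B)$. This is also $O(q/\rho)$, by $e\le\rho^{-1}+\rho e^2$ and (C.3).

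**The encoder.** By (C.11) and (C.12), $\gamma|y'|^2-\gamma|y-g|^2$ is small. Since $\mathbb E\hat\Sigma^2\preceq2\Sigma+O(1/B)I$,

$$\tfrac\gamma2\big(\mathbb E_t|y-g|^2-e^2\big)\le\beta\operatorname{tr}\big[(\alpha S^2-S)y\Sigma y^\top\big]+O\big(\tfrac\alpha B\beta e^2\big).$$

Replacing $S$ by $a^\top a$, and then $m$ by $K$, costs $O(\omega q)$. This proves (C.6).

**The corrected decoder.** We have $\Delta\tilde w=\Delta w+\gamma\mathcal J_w\Delta y+\gamma(\mathcal J_{w'}-\mathcal J_w)y'$. By (C.11) and (C.12), up to a small term this equals

$$\Delta w-\gamma\mathcal J_w(g+\mathcal T\Delta w)=(I+\gamma\mathcal T^*\mathcal T)^{-1}(H_1+H_2).$$

If $H=\Pi H$, then $\mathcal T^*\mathcal TH=HS^{-2}$. Therefore

$$\Delta\tilde w=-\beta\tilde wy\hat\Sigma y^\top+H_2(I+\gamma S^{-2})^{-1}+\text{small}. \tag{C.13}$$

Let $\varphi$ be the lower block of the middle term, with rows $\varphi_j^\top$. The columns of that term are orthogonal to those of $w$, so its upper block is $-Z^\top\varphi$, where $Z=P_\perp w(Pw)^{-1}=ba^{-1}+O(\gamma e)$. Up to $O(|Z|^2)$, we have $P_\perp\Pi=(-Z\ \ I)$ and $w^{+\top}=\binom IZ(Pw)^{-\top}$. Hence

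$$\begin{aligned}
\mathbb E_t\varphi_j&=-\beta a^{-1}D_jz_j+O\big(\beta z^2+\beta\gamma(z+e)\big),\\
\varphi-\mathbb E_t\varphi&=\beta P_\perp\xi P^\top a^{-\top}+O(\beta\omega|\xi|).
\end{aligned}$$

Substituting into (C.13) gives

$$\begin{aligned}
\mathbb E_t\Delta a&=-\beta ay\Sigma y^\top+\beta\sum_jz_jz_j^\top D_ja^{-\top}+O(\omega q),\\
\|\Delta a\|_n^2&\lesssim\beta^2e^4+\omega q\lesssim r,\\
\mathbb E_t\Delta b_j&=-\beta a^{-1}D_jz_j+O\big(z\beta e^2+\beta z^2+\beta\gamma(z+e)+q/\rho\big),\\
\|\Delta b\|_n^2&\lesssim z^2\beta e^2+\beta^2/B+q/\rho .
\end{aligned} \tag{C.14}$$

**The scale.** We have $\|\Delta b-\beta P_\perp\xi P^\top a^{-\top}\|_2\lesssim\omega\sqrt q$, and row $j$ of $P_\perp\xi P^\top$ has covariance $C_j/B$. With (C.14), this yields $\|\Delta(b_jb_j^\top)\|_n^2\lesssim\omega q$ and

$$\begin{aligned}
\mathbb E_t\Delta m&=-2\beta N+\beta\sum_j\mathcal L_{j,I}(z_jz_j^\top)+O(r),\\
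a\,\mathbb E_t\Delta(b_jb_j^\top)\,a^\top&=-\beta\mathcal L_{j,m}(z_jz_j^\top)+\tfrac{\beta^2}BC_j+O(\omega q).
\end{aligned} \tag{C.15}$$

The change in $\mathcal A_{j,a}$ contributes to $\mathbb E_t\Delta K$ at most a constant times

$$z^2|\mathbb E_t\Delta a|+\|\Delta a\|_2^2+\|\Delta a\|_2\|\Delta(b_jb_j^\top)\|_2\lesssim r .$$

Apply $\mathcal L_{j,I}\mathcal L_{j,m}^{-1}$ to the second line of (C.15), sum over $j$, and add the first line. The terms in $z_jz_j^\top$ cancel. Since $\mathcal F(m)=\mathcal F(K)+O(\omega)$, we obtain (C.5). Taking the trace of the first line, and pairing the second with $m^{-1}$, gives (C.8). The second-moment bounds follow from those on $\Delta a$ and $\Delta(b_jb_j^\top)$.

**The tilt.** In $\langle b,\mathbb E_t\Delta b\rangle$, the term $-\beta\sum_jz_j^\top D_jz_j$ absorbs the error $O(\beta z^3)$. Thus $\langle b,\mathbb E_t\Delta b\rangle\le O(z^2\beta e^2+q/\rho)$. Using (C.14) and $z^2\beta^2/B\le\beta q$,

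$$\mathbb E_t\Delta(z^4)\le4z^2\langle b,\mathbb E_t\Delta b\rangle+O\big(z^2\|\Delta b\|_4^2+\|\Delta b\|_4^4\big)\le O(z^4\beta e^2+q/\rho).$$

As $\rho^{1/2}z^4\le V_t$, this proves (C.7). ∎

### C.4. Cancellation of the unstable growth

The overshoot above the ceiling enters through

$$o_t=\frac{\beta^2}B\,(\|S\|-1)_+\,\mathbf 1\{\rho_{t+1}=1/\eta\}.$$

**Lemma 6.** *At a good time, both $\mathbb E_tV'-V_t$ and $\mathbb E_tV^{\circ\prime}-V^\circ_t$ are at most*

$$-\mu(1-\alpha)\beta e^2+O\big((V_t+\alpha/B)\beta e^2+\omega q+o_t\big). \tag{C.16}$$

*Proof.* Let $\pi=\sum_i\pi_iv_iv_i^\top\preceq I$ be the point of the rescaled target nearest to $K$, and let $\nu=K-\pi$. For $V$, the point $\pi$ is obtained by clipping the eigenvalues $K_i$ of $K$, and the $v_i$ are eigenvectors of $K$. For $V^\circ$, the $v_i$ are the coordinate vectors. With $\hat c_i=v_i^\top Cv_i\in[c_-,c_+]$, the matrix

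$$\pi'=\sum_i\min\left\{\sqrt{\pi_i^2+2\hat c_i\beta^2/B},\ 1/\alpha\right\}v_iv_i^\top$$

lies in the next target divided by $\rho_t$. In both cases,

$$\Big\langle\nu,\ \mathcal F(K)-\sum_i\frac{\hat c_i}{\pi_i}v_iv_i^\top\Big\rangle\le0 .$$

For $V^\circ$ this is Lemma 4(ii). For $V$, Lemma 4(i) evaluates the left side as $-\sum_i\hat c_i(K_i-\pi_i)^2/(K_i\pi_i)$.

The cap in $\pi'$ removes $O(\beta^2/B)$ from an eigenvalue. It acts only if $\rho_{t+1}=1/\eta$ and $\pi_i\ge1-O(\beta^2/B)$, in which case $v_i^\top\nu v_i\le(\|S\|-1)_++O(\omega)$. Expanding the square and using (C.5), we find

$$\tfrac14\mathbb E_t|K'-\pi'|^2-\tfrac14|\nu|^2\le-\beta\langle\nu,N\rangle+O(r+o_t).$$

Now add (C.6) and (C.7). The leading terms combine to

$$\beta\langle\alpha K-I-\nu,N\rangle=-\beta\langle(I-\pi)+(1-\alpha)K,\ N\rangle\le-\mu(1-\alpha)\beta e^2 .$$

Finally, $|\mathbb E_t\Delta w|\lesssim\eta+\bar V$, which we may assume is below $\varepsilon_0/2$. By (C.10) and Markov's inequality, the penalty has mean $O(\beta^4(1+e)^8/B^2)=O(\omega q+\alpha\beta e^2/B)$. ∎

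### C.5. Summability of the errors

Since $r\le(\bar V+\omega)q$, equations (C.8) and (C.4) give

$$\mu q_t\le G_t-\mathbb E_tG_{t+1}+O(h/\rho_t^2)\qquad(t<T_*).$$

The quantity $G$ is nonnegative, and bounded at good times. Sum this inequality against the nonincreasing weights $\omega_t$. The definition of $\rho_t$ gives $\sum_{t_0\le t<T}\omega_th/\rho_t^2\lesssim\omega_{t_0}+\eta^{1/8}\lesssim\omega_{t_0}$. Then sum it without weights from the first time that $\alpha\ge\alpha_0$, for any $\alpha_0\in(0,1]$. We obtain

$$\mathbb E\sum\nolimits^*\omega_tq_t\lesssim\omega_{t_0},\qquad\mathbb E\sum\nolimits^*q_t\,\mathbf 1\{\alpha_t\ge\alpha_0\}\lesssim\alpha_0^{-2}. \tag{C.17}$$

## Appendix D. Minibatch noise prevents a persistent overshoot

A mode above the ceiling could stay there if its oscillation were never excited. We rule this out by tracking first moments of the encoder error.

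**Lemma 7.** $\mathbb E\sum^*o_t\lesssim\sqrt\eta$.

*Proof.* The single step with $\rho_t<\rho_{t+1}=1/\eta$ contributes $O(\eta^2)$. We restrict all sums to the remaining times with $\rho_t=1/\eta$. There $\alpha=1$ and $\beta=\gamma=\eta^2$, and $\mathbb E\sum^*q\lesssim1$ by (C.17).

**A lower bound on the noise.** For a fixed matrix $F$, a fixed vector $v_0$ and a unit vector $v$,

$$\mathbb E|v_0+F\xi v|\gtrsim|F|/\sqrt B. \tag{D.1}$$

To see this, take the largest row $f^\top$ of $F$ and put $X=f^\top\xi v$. The symmetric part of $fv^\top$ has norm at least $|f|/\sqrt2$, so non-degeneracy gives $\mathbb EX^2\gtrsim|f|^2/B$. Also $\mathbb EX^4\lesssim|f|^4/B^2$. Hölder's inequality gives $\mathbb E|X|\gtrsim|f|/\sqrt B$. As $X$ is centered, $\mathbb E|c+X|\ge\frac12\mathbb E|X|$ for every $c$.

**Linearization.** Write $\mathcal E$ for any term with $\mathbb E_t|\mathcal E|\lesssim q/\eta$. Terms of size $|\Delta w|^2$, $\eta^2(e+z)^2$ or $\eta^2(e+z)|\xi|$ are of this kind. From (C.9), $\mathcal T\Delta w=\eta^2(y\hat\Sigma u^\top w^++S^{-1}u\hat\Sigma\Pi)$. Thus (C.11) becomes

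$$y'=y-Sy\hat\Sigma-\eta^2y\Sigma w^{+\top}w^+-\eta^2S^{-1}(u\Sigma+w^+\xi)\Pi+\mathcal E. \tag{D.2}$$

The matrices $\Pi P^\top$, $u\Sigma\Pi$ and $P_\perp w^{+\top}$ are $O(e+z)$, and $\Pi^2=\Pi$. Hence, for a bounded $k\times k$ matrix $Y$ determined by the past,

$$y'P^\top=(y-Sy\hat\Sigma)P^\top-\eta^2yP^\top Y+\mathcal E. \tag{D.3}$$

Let $\phi=(S-(1+\sqrt\eta)I)_+$, which is 1-Lipschitz in $S$ for the Frobenius norm. Since $w^\top\Pi=0$, we have $|\Delta S|\lesssim\eta^2(e+e^2)(1+|\xi|)+|\Delta w|^2$. Together with $\|y'\|_2\lesssim e+\sqrt q$ and $e\le1/\eta$, this shows that $\phi'y'=\phi y'+\mathcal E$.

**Four inequalities.** Put $\psi=|\phi y|$. Let $\psi_1$ be the norm of the columns $j$ of $\phi y$ with $\lambda_j=2$; by the spectral gap, these have $j\le k$. Let $\psi_2$ be the norm of the other columns with $j\le k$. Then

$$\begin{aligned}
\mathbb E_t\psi_1'&\ge(1+2\sqrt\eta)\psi_1-O\big(\eta^2(\psi_1+\psi_2)+q/\eta\big),\\
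\mathbb E_t\psi_2'&\le(1-\mu)\psi_2+O\big(B^{-1/2}\psi+\eta^2(\psi_1+\psi_2)+q/\eta\big),\\
\mathbb E_t\psi_1'&\ge\mu B^{-1/2}\psi-O(q/\eta),\\
\mathbb E_t\psi'&\ge\mu\eta^2B^{-1/2}|\phi|-O(\psi+q/\eta).
\end{aligned} \tag{D.4}$$

The first follows from (D.3) and Jensen's inequality, since $2S-I\succeq(1+2\sqrt\eta)I$ on the range of $\phi$. The second follows from (D.3), since $\|I-\lambda_jS\|\le1-\mu$ for $\lambda_j<2$ when $\bar V$ and $\omega$ are small. The third is (D.1) applied to the first column of (D.3), with $F=-S\phi y$. For the fourth, apply (D.2) to a unit vector in the range of $\Pi$, and use (D.1) with $F=-S\phi y-\eta^2\phi S^{-1}w^+$.

**Summation.** Let $\Psi$, $\Psi_1$ and $\Psi_2$ be the expected sums of $\psi$, $\psi_1$ and $\psi_2$. The expected sums of the primed quantities differ from these by boundary terms of size $O(1/\eta)$. For the initial term, this follows from $e\le1/\eta$. For the final term, use $\psi'\le\eta^{-1}+\eta\psi'^2$ and

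$$\mathbb E\sum\nolimits^*\psi'^2\lesssim\mathbb E\sum\nolimits^*(e^2+q)\lesssim\eta^{-2}.$$

Summing the third line of (D.4) gives $B^{-1/2}\Psi\lesssim\Psi_1+1/\eta$. The second then gives $\Psi_2\lesssim\Psi_1+1/\eta$, and the first gives $\Psi_1\lesssim\eta^{-3/2}$. Hence $\Psi\lesssim\sqrt B\,\eta^{-3/2}$, and the fourth line gives

$$\frac{\eta^4}B\,\mathbb E\sum\nolimits^*|\phi|\lesssim\frac{\eta^2}{\sqrt B}\Big(\Psi+\frac1\eta\Big)\lesssim\sqrt\eta .$$

The lemma follows, because $(\|S\|-1)_+\le|\phi|+\sqrt\eta$ and $T\le\Theta B/\eta^4$. ∎

## Appendix E. Proofs of the main results

### E.1. Proof of Theorem 1

Choose $\bar V$ and $\alpha_0\le\frac12$ small enough that, when $\alpha<\alpha_0$, the negative term in (C.16) absorbs $O((V_t+\alpha/B)\beta e^2)$. These choices do not depend on $\Theta$. Put $\hat q_t=q_t\mathbf 1\{\alpha_t\ge\alpha_0\}$. For $X=V$ or $X=V^\circ$, Lemma 6 and (C.4) give a constant $\Gamma_0$ with

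$$\mathbb E_tX_{t+1}\le(1+\Gamma_0\hat q_t)X_t+\Gamma_0\big(\hat q_t/B+\omega_tq_t+o_t\big)\qquad(t<T_*). \tag{E.1}$$

By (C.17) and Lemma 7, the last term has expected sum $O(B^{-1}+\omega_{t_0})$, and $\mathbb E\sum^*\hat q_t\lesssim1$.

**Initial values.** By Proposition 3, with probability tending to one as $\eta\to0$, the time $t_0$ is good and $V_{t_0}\le\omega_{t_0}$. We work on this event.

For $V^\circ$ we know only that $V^\circ_{t_0}\lesssim1$. Let $t_1$ be the first time at which $\rho_t\ge\rho_{t_0}^2$. Then $t_1h\le\tau_1$ for a constant $\tau_1$ determined by $\tau_0$. For small $\eta$, we have $\alpha<\alpha_0$ up to $t_1$. Keeping the factor $\rho_t/\rho_{t+1}$ in (C.4) and summing (C.16), we get

$$\mathbb E\big[V^\circ_{t_1}\mathbf 1_{t_1<T_*}\big]\lesssim\frac{\rho_{t_0}}{\rho_{t_1}}+\mathbb E\sum\nolimits^*\omega_tq_t\lesssim\omega_{t_0}.$$

So the initial misalignment has decayed by time $t_1$.

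**Maximal inequality.** Multiply the stopped process $X_t$ by $\exp(-\Gamma_0\sum^*_{t'<t}\hat q_{t'})$. The product is nonnegative, and its conditional increments are bounded above by the last term of (E.1). Start it at $t_0$ for $V$, and at $t_1$ on $\{t_1<T_*\}$ for $V^\circ$. By optional stopping, it exceeds a level $v$ with probability $O((B^{-1}+\omega_{t_0})/v)$. By Markov's inequality, $\sum^*\hat q_t=O(1/p)$ outside an event of probability $p/4$.

There is therefore a constant $\Gamma_1$, independent of $\tau_0$, such that with probability at least $1-p/2$,

$$\max_{t_0\le t\le\min(T,T_*)}V_t+\mathbf 1_{t_1<T_*}\max_{t_1\le t\le\min(T,T_*)}V^\circ_t\le\Gamma_1(B^{-1}+\omega_{t_0}). \tag{E.2}$$

For large $B$ and $\tau_0$, the right side is below $\bar V$. Since $V_{T_*}>\bar V$, this forces $T_*>T$.

**Conclusion.** At a good time, $WW^\top/\rho=P^\top KP+O(\omega)$. By (C.1), (C.2) and (E.2), part (a) holds from $t_0$ on, and part (b) from $t_1$ on, with relative error $O(\sqrt{\Gamma_1(B^{-1}+\omega_{t_0})}+\omega_{t_0})$. This fixes $\Gamma$. Next choose $\tau_0$ so that the terms in $\omega_{t_0}$ are below $\delta$, and then choose $\eta_0$. Proposition 3 gives (a) before $t_0$, and gives (b) before $t_1$ when $M_0$ is diagonal.

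If $2c_+\Theta<\alpha_0^2$, then $\alpha<\alpha_0$ throughout for small $\eta$. The term $B^{-1}$ is then absent from (E.2), which proves the last assertion. ∎

### E.2. Proof of Corollary 2

**Part (a).** By (2), $\eta s_i(\theta/\eta^2)\to\sigma_i(\theta)$ uniformly. Theorem 1 then gives the first claim. Times with $\tau\le\tau_1$ are covered by Proposition 3, since the rescaled quantities in (a) vanish there in the limit.

The Hessian quadratic form in a direction $(\dot W,\dot U)$ is

$$\big|(W\dot U+\dot WU)\Sigma^{1/2}\big|^2+2\operatorname{tr}(\dot W\dot U\Sigma R^\top).$$

At a good time, $\eta|U|^2$, $\eta|W||U|$ and $\eta|R|$ are all $O(\eta+\sqrt{V_t})$. Up to this error, $\eta\nabla^2L$ is the form $\eta|W\dot U\Sigma^{1/2}|^2$. Its spectrum is that of $\Sigma\otimes\eta W^\top W$, together with $kd$ zeros. The error is arbitrarily small by (E.2).

**Part (b).** Since $R=wy-\Pi$ and $\Pi w=0$, we have $2L=\operatorname{tr}(Sy\Sigma y^\top)+\operatorname{tr}(\Pi\Sigma)$. Expanding $\Pi$ to second order in $Z$ gives

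$$2(L-L_\star)=\operatorname{tr}N+\sum_jz_j^\top D_jz_j+O\big(\omega(e^2+z^2)\big).$$

By (C.4), the increment of $\alpha_tG_t$ before $T_*$ is $\alpha\Delta G$. Since $\alpha\beta=\eta^2$, equation (C.8) becomes

$$\mathbb E_t[\alpha\Delta G]=-4\eta^2(L-L_\star)+\frac{2\eta^4}B\operatorname{tr}\big((\alpha K)^{-1}C\big)+O(r),$$

and the conditional variance is $O(r)$.

On $[\theta',\theta'']$, $\alpha$ is bounded below. By (C.17) and (E.2), the sum $\sum r\le(\max V)\sum q+\sum\omega q$ is then arbitrarily small, with probability arbitrarily close to one, once $\tau_0$, $B$ and $1/\eta$ are large. The same holds for the martingale part: stop it when $\sum r$ exceeds a small level, and apply Doob's inequality.

Since $\alpha K\to\operatorname{diag}(\sigma_i)$ and $\alpha G\to\sum_i\sigma_i$, summation yields

$$4\eta^2\sum(L-L_\star)\longrightarrow\int_{\theta'}^{\theta''}\sum_i\Big(\frac{2c_i}{\sigma_i}-\frac{d\sigma_i}{d\theta}\Big)d\theta .$$

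Finally, $d\sigma_i/d\theta$ equals $c_i/\sigma_i$ before $\theta_i$ and vanishes afterwards. ∎
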